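\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb E}\def\R{\mathbb R}
\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cM{\mathcal M}
\def\a{\alpha}\def\g{\gamma}\def\d{\delta}\def\l{\lambda}\def\e{\varepsilon}
\def\t{\tau}\def\si{\sigma}\def\Th{\Theta}\def\th{\theta}\def\vt{\vartheta}\def\pa{\partial}
\def\ug{\underline\gamma}\def\og{\overline\gamma}

\begin{document}

\title{\bf Dynamic Coalition Portfolio Selection with\\ Fully Heterogeneous Recursive Utilities}
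\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Finitely many agents with Epstein--Zin utilities share one wealth account and seek a time-consistent investment-consumption rule. Wang and Zhou constructed such a rule for agents who differ only in their discount rates, under a restriction on the parameters. We give each agent an individual risk aversion, elasticity of intertemporal substitution, discount rate and Pareto weight, and impose no relation among them. The equilibrium HJB equation is then a fully nonlinear system with controlled diffusion, and it does not reduce to ordinary differential equations. We prove that it has a unique regular classical solution on every finite horizon, and that this solution gives the only regular equilibrium Pareto strategy. In particular, the equilibrium ODE of Wang and Zhou is globally solvable without their restriction. The main step is an a priori bound on the coalition's endogenous discount rate.

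\medskip
\noindent{\bf Keywords.} Coalition, Epstein--Zin utility, heterogeneous risk aversion, time-inconsistency, equilibrium HJB system, global well-posedness.

\medskip
\noindent{\bf AMS subject classifications.} 91G10, 93E20, 35K55, 49L12.

\section{Introduction}

The members of a family or a partnership need not agree on how much risk to take or how fast to spend. The recursive utility of Epstein and Zin \cite{EZ} and Duffie and Epstein \cite{DE} describes a member by three numbers: the risk aversion $\g_i$, the elasticity of intertemporal substitution (EIS, for short) $(1-\a_i)^{-1}$, and the discount rate $\rho_i$. A group that maximizes a fixed weighted sum of utilities is in general time-inconsistent (see Jackson and Yariv \cite{JY}). One therefore looks for an equilibrium among its successive selves, as proposed by Strotz \cite{Strotz}.

\medskip
Wang and Zhou \cite{WZ} did this for equally weighted agents with a common $\g\in(0,1)$ and a common $\a\in(0,1)$. Wealth then factors out of the problem and leaves a system of ordinary differential equations (ODEs, for short). Their Theorems 4.4 and 4.5 give an equilibrium under the condition
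\begin{equation}\label{WZ}
\g\ge 1-\a\qquad\hbox{or}\qquad \max_i\rho_i\le \a\nu+\frac{\a(\mu-\nu)^2}{2\g\si^2}.
\end{equation}
Here $\nu,\mu,\si$ are the market coefficients, and the condition is quoted from the current arXiv version. Our contributions are the following.

\medskip
(i) We prove existence of an equilibrium on any finite horizon for all individual parameters for which the aggregators are defined. The equilibrium is unique in a class of regular strategies (Theorems \ref{thm:VT} and \ref{thm:WP}). Risk aversions on both sides of one may occur in the same coalition, and the same holds for the EIS.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & Wang and Zhou \cite{WZ} & This paper\\ \hline
Risk aversion & common $\g\in(0,1)$ & any $\g_i>0$, $\g_i\ne1$\\ \hline
EIS parameter & common $\a\in(0,1)$ & any $\a_i<1$, $\a_i\ne0$\\ \hline
Pareto weights & equal & any positive weights\\ \hline
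Further condition & \eqref{WZ} & none\\ \hline
Equation solved & ODE system & fully nonlinear PDE system\\ \hline
Uniqueness & for the ODE & among regular strategies\\ \hline
\end{tabular}

\medskip Table 1: Scope of the two results
\end{center}

(ii) For a common risk aversion we recover the ODE of \cite{WZ} and show that \eqref{WZ} can be dropped. The power form of the solution becomes a consequence of uniqueness (Corollary \ref{cor:ODE}).

\medskip
(iii) For distinct risk aversions the proportion held in the stock depends on wealth. It tends to the Merton proportion of the most risk-averse agent at zero wealth, and to that of the least risk-averse agent at infinite wealth (Proposition \ref{prop:limit}).

\subsection{Literature review on coalitions with heterogeneous preferences}

Efficient allocations under recursive utility are studied by Duffie, Geoffard, and Skiadas \cite{DGS} and by Dumas, Uppal, and Wang \cite{DUW}. For expected utility, groups whose members differ in risk aversion appear in Mbodji, Nguyen-Huu, and Pirvu \cite{MNP} and in Chen and Lambrecht \cite{CL}. These papers concern optimal plans. The time-consistent formulation with Epstein--Zin agents comes from an example in Wang, Yong, and Zhou \cite{WYZ} and from \cite{WZ}. Both assume a common risk aversion.

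\subsection{Literature review on equilibrium HJB equations}

The equilibrium concept and the associated equations were developed by Ekeland and Pirvu \cite{EP}, Yong \cite{Yong}, and Bj\"ork, Khapko, and Murgoci \cite{BKM}, among others. For forward-backward systems, \cite{WYZ} proves well-posedness when the diffusion is non-degenerate and uncontrolled. With controlled diffusion, Lei and Pun \cite{LP1,LP2} obtain local solutions, and global ones given a further a priori estimate or in particular examples. L\"u, Ma, and Wang \cite{LMW} recently proved global well-posedness for additive costs depending on the initial time. They assume bounded smooth data, a compact control set and uniform ellipticity. Our model satisfies none of these three assumptions, and its utilities are not additive.

\medskip
Closest in method is Mbodji \cite{Mb}; see also Mbodji and Pirvu \cite{MP}. For one agent with a general additive utility and non-exponential discounting, \cite{Mb} takes log marginal utility as the space variable. Time-inconsistency then enters through a discount rate averaged with marginal-utility weights. We use both ideas. In that setting the averaged rates are bounded by assumption. Here they are unbounded functions of the unknown utilities, and bounding them is the main task.

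\medskip
Section \ref{sec:model} sets up the model, and Section \ref{sec:TI} describes two effects of heterogeneity. Section \ref{sec:main} states the main theorems, and Section \ref{sec:int} draws economic consequences. Section \ref{sec:proofs} contains the proofs.

\section{The model and problem formulation}\label{sec:model}

Fix $T>0$, $\mu>\nu$ and $\si>0$. Let $W$ be a Brownian motion with its augmented filtration. The coalition holds a proportion $\pi$ of its wealth in the stock, and agent $i\in\{1,\dots,N\}$ consumes at the proportional rate $c_i$. (Our $\pi$ is the sum $\sum_i\pi_i$ of \cite{WZ}.) Thus
\begin{equation}\label{state}
dX(s)=X(s)\Big[\nu+(\mu-\nu)\pi(s)-\sum_{i}c_i(s)\Big]ds+\si\pi(s)X(s)\,dW(s),\qquad X(t)=x>0.
\end{equation}
The utility of agent $i$ is $J_i(t,x;\pi,c)=Y_i(t)$, where
\begin{equation}\label{BSDE}
Y_i(s)=\E_s\Big[\int_s^Tg_i\big(c_i(r)X(r),Y_i(r)\big)dr+h_i(X(T))\Big],
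\end{equation}
$$
g_i(q,y)=\frac1{\a_i}\Big[q^{\a_i}\big((1-\g_i)y\big)^{1-\frac{\a_i}{1-\g_i}}-\rho_i(1-\g_i)y\Big],\qquad h_i(x)=\frac{x^{1-\g_i}}{1-\g_i}.
$$
The coalition's objective is $J^\l=\sum_i\l_iJ_i$. Throughout the paper we assume only that
\begin{equation}\label{par}
\g_i\in(0,\infty)\setminus\{1\},\quad \a_i\in(-\infty,1)\setminus\{0\},\quad \rho_i\in\R,\quad \l_i>0,\quad\sum_i\l_i=1.
\end{equation}
At $\g_i=1$ or $\a_i=0$ the formulas above are undefined. We write
$$
\psi_i=\frac1{1-\a_i},\quad I_\pm=\{i:\pm\a_i>0\},\quad \ug=\min_i\g_i,\quad\og=\max_i\g_i,\quad h=\sum_i\l_ih_i.
$$
So $I_+$ and $I_-$ are the agents with EIS above and below one, respectively.

Let $\cM$ be the set of progressively measurable processes dominated in absolute value by a random variable with moments of all orders. A control $(\pi,c)$ is {\it admissible} if it is progressively measurable, nonnegative and bounded, and $1/c_i\in\cM$ for $i\in I_-$. In that case $X$, $1/X$ and $(c_iX)^{\a_i}$ belong to $\cM$.

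\begin{proposition}\label{prop:RU}
For each admissible control, \eqref{BSDE} has a unique continuous solution such that $(1-\g_i)Y_i>0$ and $Y_i,1/Y_i\in\cM$. The moments of $\sup_s|Y_i(s)|^{\pm1}$ are bounded in terms of those of $X(T)^{\pm1}$ and of a random variable dominating $(c_iX)^{\a_i}$.
\end{proposition}

Results of this type are well known in various parameter ranges; see Schroder and Skiadas \cite{SS} and Xing \cite{Xing}. We include a short proof that covers all of \eqref{par}.

\section{Time-inconsistency and non-homogeneity of the model}\label{sec:TI}

Consider the additive case $\a_i=1-\g_i$. Redistributing consumption among the agents does not change $X$. Hence a plan with positive consumption that is optimal at time $t$ satisfies
$$
\frac{\l_i\,(c_i(s)X(s))^{-\g_i}}{\l_j\,(c_j(s)X(s))^{-\g_j}}=e^{(\rho_i-\rho_j)(s-t)}\qquad\hbox{for a.e. }s\in[t,T].
$$
If $\rho_i\ne\rho_j$, one plan cannot satisfy this for two different values of $t$. This is the time-inconsistency observed in \cite{WZ}.

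Distinct risk aversions have a second effect. The terminal risk aversion of the coalition,
$$
-\frac{xh''(x)}{h'(x)}=\frac{\sum_i\g_i\l_ix^{-\g_i}}{\sum_i\l_ix^{-\g_i}},
$$
runs from $\og$ to $\ug$ as $x$ runs from $0$ to $\infty$. The problem is therefore not invariant under scaling of wealth, and strategies must be allowed to depend on $x$.

\section{The main result}\label{sec:main}

\subsection{Equilibrium Pareto strategy}

We say that a function has {\it polynomial growth} if it is bounded by $K(x+1/x)^K$ for some $K$. A {\it feedback strategy} is a bounded, locally Lipschitz map $(\bar\pi,\bar c):[0,T)\times(0,\infty)\to[0,\infty)^{N+1}$ such that $1/\bar c_i$ has polynomial growth for $i\in I_-$. From every initial pair it generates a unique wealth process and an admissible control. The next definition is that of \cite{WZ}, with feedback strategies and random deviations allowed.

\begin{definition}
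A feedback strategy $(\bar\pi,\bar c)$ is an {\it equilibrium Pareto investment-consumption strategy} (EPICS, for short) if
$$
\limsup_{\e\to0^+}\frac{J^\l(t,x;\pi^\e,c^\e)-J^\l(t,x;\bar\pi,\bar c)}{\e}\le0
$$
for all $t<T$, $x>0$ and all admissible $(\pi,c)$ adapted to the increments of $W$ after $t$. Here $(\pi^\e,c^\e)$ equals $(\pi,c)$ on $[t,t+\e)$ and follows $(\bar\pi,\bar c)$ afterwards.
\end{definition}

\subsection{Equilibrium HJB system: Verification theorem and global well-posedness}

Put
$$
\cL^{\pi,c}=\Big[\nu+(\mu-\nu)\pi-\sum_ic_i\Big]x\pa_x+\frac12\si^2\pi^2x^2\pa_x^2 .
$$
For $\Th=(\Th^1,\dots,\Th^N)$, let $V=\sum_i\l_i\Th^i$ and $\cH(t,x;\pi,c)=\cL^{\pi,c}V+\sum_i\l_ig_i(c_ix,\Th^i)$. The {\it equilibrium HJB system} of \cite{WYZ,WZ} consists of the equations
\begin{equation}\label{HJB}
\Th^i_t+\cL^{\bar\pi,\bar c}\Th^i+g_i(\bar c_ix,\Th^i)=0,\qquad\Th^i(T,\cdot)=h_i,\qquad i=1,\dots,N,
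\end{equation}
and the condition
\begin{equation}\label{max}
\cH\big(t,x;\bar\pi(t,x),\bar c(t,x)\big)=\sup_{\pi\ge0,\ c_i>0}\cH(t,x;\pi,c),\qquad t<T,\ x>0.
\end{equation}

\begin{definition}
A triple $(\Th,\bar\pi,\bar c)$ is {\it regular} if the following hold.
\begin{itemize}
\item[(a)] $(\bar\pi,\bar c)$ is a feedback strategy with $\inf\bar\pi>0$.
\item[(b)] $\Th$ is continuous on $[0,T]\times(0,\infty)$, is smooth for $t<T$, and solves \eqref{HJB}. The derivatives $\Th_t,\Th_{xx}$ have polynomial growth, locally uniformly in $t\in[0,T)$.
\item[(c)] $(1-\g_i)\Th^i>0$, and $x\Th^i_x/((1-\g_i)\Th^i)$ lies between two positive constants.
\end{itemize}
A strategy is regular if it is part of a regular triple. A {\it regular solution} is a regular triple that satisfies \eqref{max}.
\end{definition}

The ratio in (c) is the wealth elasticity of agent $i$'s certainty equivalent. It equals one in \cite{WZ}. For a regular triple $V_x>0$, so \eqref{max} is equivalent to $V_{xx}<0$ together with
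\begin{equation}\label{FOC}
\bar\pi=-\frac{(\mu-\nu)V_x}{\si^2xV_{xx}},\qquad
\bar c_i\,x=\Big(\frac{\l_i}{V_x}\Big)^{\psi_i}\big[(1-\g_i)\Th^i\big]^{\frac{1-\g_i\psi_i}{1-\g_i}}.
\end{equation}

\begin{theorem}\label{thm:VT}
Let $(\Th,\bar\pi,\bar c)$ be a regular triple. Then $J_i(t,x;\bar\pi,\bar c)=\Th^i(t,x)$, and $(\bar\pi,\bar c)$ is an EPICS if and only if \eqref{max} holds. In that case the gain from any fixed admissible deviation on $[t,t+\e)$ is at most $O(\e^2)$.
\end{theorem}

The following is our main theorem.

\begin{theorem}\label{thm:WP}
For every $T>0$, every $N\ge1$ and all parameters as in \eqref{par}, the system \eqref{HJB}--\eqref{max} has exactly one regular solution. Consequently \eqref{FOC} defines an EPICS, and it is the only regular EPICS.
\end{theorem}

We make no claim about equilibria outside the regular class.

\begin{corollary}\label{cor:ODE}
Let $\g_i=\g$ for all $i$, and let the other parameters be arbitrary. Then the system
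\begin{equation}\label{ODE}
\left\{\begin{aligned}
&\dot\th_i+(1-\g)\th_i\Big[\nu+\frac{(\mu-\nu)^2}{2\g\si^2}-\sum_j\bar c_j-\frac{\rho_i}{\a_i}\Big]+\frac{1-\g}{\a_i}\th_i^{1-\frac{\a_i}{1-\g}}\bar c_i^{\a_i}=0,\\
&\bar c_i=\Big(\l_i\th_i^{1-\frac{\a_i}{1-\g}}\Big/\sum_j\l_j\th_j\Big)^{\psi_i},\qquad\th_i(T)=1,
\end{aligned}\right.
\end{equation}
has a unique positive solution on $[0,T]$. The regular EPICS consists of these $\bar c_i$ and $\bar\pi=(\mu-\nu)/(\g\si^2)$.
\end{corollary}

\begin{proof}
If $(\Th,\bar\pi,\bar c)$ is a regular solution, then so is $(\kappa^{\g-1}\Th,\bar\pi,\bar c)(t,\kappa x)$ for each $\kappa>0$. Uniqueness gives $\Th^i=\th_i(t)x^{1-\g}/(1-\g)$, and substitution yields \eqref{ODE}. The vector field of \eqref{ODE} is smooth on $(0,\infty)^N$, so there is no other positive solution.
\end{proof}

For $\a_i=\a$ and $\l_i=1/N$, system \eqref{ODE} is the equilibrium ODE of \cite{WZ}. Thus Theorem 4.5 there holds without \eqref{WZ}.

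\begin{remark}
The proof of Theorem \ref{thm:WP} starts from the Euler equation
\begin{equation}\label{Euler}
(\pa_t+\cL^{\bar\pi,\bar c})V_x=\Big(\sum_iw_i\d_i-\nu\Big)V_x,\qquad w_i=\frac{\l_i\Th^i_x}{V_x},\quad\d_i=-\pa_yg_i(\bar c_ix,\Th^i).
\end{equation}
The coalition discounts at an average of the endogenous rates $\d_i$. A maximum principle bounds these rates when $I_+$ or $I_-$ is empty. Otherwise each group can push up the rates of the other. We break this loop by bounding the rates of $I_-$ at large wealth and those of $I_+$ at small wealth, using two different comparison functions.
\end{remark}

\section{Interpretation}\label{sec:int}

In this section $(\bar\pi,\bar c)$ is the regular EPICS.

\subsection{Monotonic property of equilibrium consumption}

\begin{proposition}\label{prop:mono}
Suppose that agents $i$ and $j$ have the same parameters $\g,\a$ and the same weight, and that $\rho_i\le\rho_j$. Then $\a(1-\a-\g)(\bar c_i-\bar c_j)\ge0$ everywhere.
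\end{proposition}

For $\a>0$ this is the ordering found in \cite[Proposition 5.1]{WZ}. It thus holds at every wealth level, whatever the preferences of the remaining members.

\subsection{Comparison with the common risk aversion model}

With a common $\g$, the coalition holds a constant proportion in the stock. In general the two extreme agents determine the limits of this proportion.

\begin{proposition}\label{prop:limit}
For every $t<T$,
$$
\lim_{x\to0}\bar\pi(t,x)=\frac{\mu-\nu}{\og\si^2},\qquad\lim_{x\to\infty}\bar\pi(t,x)=\frac{\mu-\nu}{\ug\si^2}.
$$
\end{proposition}

This behavior is known for optimal group policies under expected utility \cite{CL}. The proposition shows that it persists under recursive utility and without commitment.

\section{Appendix: Proofs of the main results}\label{sec:proofs}

The letter $K$ denotes a positive constant that may change from line to line. We write $f\asymp g$ if $f/g$ lies between two positive constants.

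\subsection*{Appendix A: Proof of Proposition \ref{prop:RU}}

Drop the index $i$. Put $\vt=(1-\g)/\a$, $\beta=1-1/\vt$ and $Z(s)=e^{-\vt\rho s}(1-\g)Y(s)$. Then \eqref{BSDE} becomes
$$
Z(s)=\E_s\Big[\zeta+\int_s^T\vt uZ^\beta dr\Big],\qquad u(s)=e^{-\rho s}(c(s)X(s))^\a,\quad\zeta=e^{-\vt\rho T}X(T)^{1-\g}.
$$
Let $M(s)=\E_s\zeta$. The inequalities of Jensen and Doob give $M,1/M\in\cM$.

\medskip
{\bf Case $\vt>1$.} The Picard iterates starting from $M$ increase. Since $\vt uy^\beta\le u^\vt+(\vt-1)y$, they stay below the solution of the linear equation with the latter generator. Their limit is a solution lying between this bound and $M$.

For uniqueness, let $\varphi(y,y')=[(y^{1/\vt}-y'^{1/\vt})^+]^\vt$. This function is $C^1$ and convex on $(0,\infty)^2$, because it equals $y'f(y/y')$ with $f'(r)=[(1-r^{-1/\vt})^+]^{\vt-1}$. Also $y^\beta\varphi_y+y'^\beta\varphi_{y'}=0$. For two solutions $Z,Z'$, It\^o's formula and mollification show that $\varphi(Z,Z')$ is a local submartingale. It is nonnegative, dominated by $Z$, and zero at $T$. Hence $Z\le Z'$, and by symmetry $Z=Z'$.

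\medskip
{\bf Case $\vt\le1$.} We use the following case of \cite[Theorem 4.2]{BDHPS}. Let $p>1$, and let the generator $f(s,y)$ be continuous and nonincreasing in $y$. Suppose that $\zeta$ and $\int|f(s,0)|ds$ are in $L^p$, and that $\E\int\sup_{|y|\le m}|f(s,y)|ds<\infty$ for all $m$. Then the backward equation has a unique $L^p$ solution.

If $0<\vt\le1$, take $f=\vt u(y\vee M)^\beta$. The solution satisfies $M\le Z\le\E_s[\zeta+\int_s^T\vt uM^\beta dr]$, so the truncation is inactive.

If $\vt<0$, take $f=\vt u(y^+)^\beta$. Then $Z\le M$, and $Z\ge0$ because $f=0$ for $y\le0$. The bounded process $(Z+\e)^{1/\vt}$ has drift at least $-u$. Letting $\e\to0$ gives $Z(s)^{1/\vt}\le\E_s[\zeta^{1/\vt}+\int_s^Tu\,dr]$.

In both subcases $\vt y^\beta$ is nonincreasing, so Tanaka's formula gives uniqueness. In every case the moment bounds follow from the two-sided bounds above and Doob's inequality. \qed

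\subsection*{Appendix B: Proof of Theorem \ref{thm:VT}}

By regularity, $\Th^i$, $1/\Th^i$ and $\Th^i_x$ have polynomial growth, uniformly in $t$. It\^o's formula and the uniqueness just proved show that $Y_i(s)=\Th^i(s,X(s))$ on any interval $[t',T]$ on which $(\bar\pi,\bar c)$ is followed. This gives the first assertion.

Let $\e\le(T-t)/2$, and let $X,Y_i^\e$ correspond to $(\pi^\e,c^\e)$. All moments of $\sup X^{\pm1}$ and $\sup|Y_i^\e|^{\pm1}$ are bounded uniformly in $\e$. For $s\in[t,t+\e]$,
$$
Y_i^\e(s)-\Th^i(s,X(s))=\E_s\int_s^{t+\e}\big[\Th^i_t+\cL^{\pi,c}\Th^i+g_i(c_iX,Y_i^\e)\big]dr .
$$
The left side is therefore $O(\e)$ in $L^2$. We have $|\pa_yg_i(q,y)|\le K(1+q^{\a_i}|y|^{-\a_i/(1-\g_i)})$. So replacing $Y^\e_i$ by $\Th^i$ inside $g_i$ changes the right side at $s=t$ by $O(\e^2)$. Summing with the weights $\l_i$ and using \eqref{HJB}, we obtain
$$
J^\l(t,x;\pi^\e,c^\e)-V(t,x)=\E\int_t^{t+\e}\big[\cH(r,X;\pi,c)-\cH(r,X;\bar\pi(r,X),\bar c(r,X))\big]dr+O(\e^2).
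$$
Under \eqref{max} the integrand is nonpositive. Conversely, if $(\bar\pi,\bar c)$ is an EPICS, take $(\pi,c)$ constant, divide by $\e$ and let $\e\to0$. This gives \eqref{max}. \qed

\subsection*{Appendix C: Proof of Theorem \ref{thm:WP}}

Steps 1--3 replace the problem by a semilinear system and solve it locally. Steps 4--9 show that the solution does not break down.

\medskip
{\bf Step 1. The dual system.}
Let $a=(\mu-\nu)^2/(2\si^2)>0$. The new variables will be $\t=T-t$ and $\xi=-\log V_x$. The unknowns are the log certainty equivalents $\phi_i(\t,\xi)$. Given $\phi$, define
\begin{gather*}
p_i=\pa_\xi\phi_i,\qquad z_i=\log\l_i+\xi-\g_i\phi_i,\qquad k_i=e^{(\psi_i-1)z_i},\qquad q_i=e^{\phi_i+\psi_iz_i},\\
\Phi^i=\frac{e^{(1-\g_i)\phi_i}}{1-\g_i},\qquad n=\sum_je^{z_j+\phi_j}p_j,\qquad w_i=\frac{e^{z_i+\phi_i}p_i}{n},\\
\d_i=\frac{(1-\g_i)\rho_i}{\a_i}+\Big(1-\frac1{\g_i\psi_i}\Big)\frac{\g_ik_i}{\a_i},\qquad b=\nu+a-\sum_jw_j\d_j,\qquad
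\cD=\pa_\t-a\pa_\xi^2-b\pa_\xi .
\end{gather*}
Since $\a_i\psi_i=\psi_i-1$, the quantity $k_i/\a_i$ is increasing in $z_i$, with derivative $\psi_ik_i$. Direct computation gives
\begin{equation}\label{gid}
g_i(q_i,\Phi^i)=e^{(1-\g_i)\phi_i}\frac{k_i-\rho_i}{\a_i},\qquad\l_i\pa_qg_i(q_i,\Phi^i)=e^{-\xi},\qquad\pa_yg_i(q_i,\Phi^i)=-\d_i.
\end{equation}
Define $\ell(\xi)$ by $h'(e^{\ell(\xi)})=e^{-\xi}$. The {\it dual system} is
\begin{equation}\label{dual}
\cD\phi_i=a(1-\g_i)p_i^2+\frac{k_i-\rho_i}{\a_i},\qquad\phi_i(0,\cdot)=\ell .
\end{equation}
The differential equation is equivalent to $\cD\Phi^i=g_i(q_i,\Phi^i)$.

For $i\in I_-$, the initial value of $k_i$ may be unbounded. We handle this with an explicit reference profile. Let $\zeta_i=\log\l_i+\xi-\g_i\ell$, so that $\sum_ie^{\zeta_i}=1$ and $\ell'=1/\sum_i\g_ie^{\zeta_i}$. Set
$$
\omega_i^0=e^{(1-\psi_i)\zeta_i}+\g_i\psi_i\t,\qquad z_i^0=\frac{\log\omega_i^0}{1-\psi_i},\qquad\phi_i^0=\frac{\log\l_i+\xi-z_i^0}{\g_i},\qquad k_i^0=\frac1{\omega_i^0}.
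$$
Then $\phi_i^0(0,\cdot)=\ell$ and $\pa_\t\phi_i^0=k_i^0/\a_i$. With $m_i=e^{(1-\psi_i)\zeta_i}/\omega_i^0\in(0,1]$, we have
$$
\pa_\xi\phi_i^0=m_i\ell'+(1-m_i)/\g_i\in[1/\og,1/\ug],\qquad \pa_\xi m_i=(1-\psi_i)\zeta_i'm_i(1-m_i).
$$
Hence each $\xi$-derivative of positive order of $\phi^0_i$ and of $\log\omega_i^0$ is bounded on $[0,T]\times\R$. Treating $I_+$ and $I_-$ separately and using $\zeta_i\le0$, we also find $\zeta_i-K\le z_i^0\le K$.

Put $v_i=\phi_i-\phi_i^0$. We call a solution of \eqref{dual} on $[0,S]\times\R$, $S\le T$, {\it tame} if it is continuous, is smooth for $\t>0$, and for some $M$ satisfies
\begin{equation}\label{tame}
|v_i|\le M,\qquad 1/M\le p_i\le M,\qquad i=1,\dots,N.
\end{equation}
Note that $\g_i(\phi_i-\ell)=\zeta_i-z_i$, and that at each $\xi$ some $\zeta_i$ is at least $-\log N$. Therefore \eqref{tame} implies, with constants depending on $M$,
\begin{equation}\label{tame2}
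\zeta_i-K\le z_i\le K,\qquad\phi_i\le\ell+K,\qquad q_i\le Ke^\ell,\qquad n\asymp e^\ell .
\end{equation}
Since $w_ik_i=q_ip_i/n$, it follows that $b$, as a function of $(\t,\xi,v,p)$, is bounded and uniformly Lipschitz in $(v,p)$ on the set \eqref{tame}. Moreover $k_i\le K/\t$.

\medskip
{\bf Step 2. Local existence, uniqueness and continuation.}
Let $\eta_i=k_i^0/k_i-1=e^{\g_i(\psi_i-1)v_i}-1$. Then \eqref{dual} is equivalent to
$$
(\pa_\t-a\pa_\xi^2)(\omega_i^0\eta_i)=\omega_i^0F_i,\qquad\eta_i(0,\cdot)=0,
$$
where
$$
F_i=\frac{a\pa_\xi^2\omega_i^0}{\omega_i^0}+(1+\eta_i)\Big\{\g_i(\psi_i-1)\Big[a(1-\g_i)p_i^2+bp_i-\frac{\rho_i}{\a_i}\Big]-a(\psi_i-1)^2(1-\g_ip_i)^2\Big\}.
$$
The term $k_i/\a_i$ has disappeared, and $F$ is bounded and Lipschitz in $(v,p)$ on \eqref{tame}. Let $G_\t$ be the heat kernel of $a\pa_\xi^2$. Since $\omega_i^0$ grows at most exponentially, a tame solution satisfies
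\begin{equation}\label{Duh}
\eta_i(\t)=\frac1{\omega_i^0(\t)}\int_0^\t G_{\t-s}*\big(\omega_i^0(s)F_i(s)\big)\,ds .
\end{equation}
For $s\le\t$ we have $\omega_i^0(s,\xi')\le\omega_i^0(\t,\xi)e^{K|\xi-\xi'|}$. Consequently
$$
\big\|\omega_i^0(\t)^{-1}G_{\t-s}*(\omega_i^0(s)f)\big\|_{C_b^1}\le K(\t-s)^{-1/2}\|f\|_\infty .
$$
If $(\eta,\eta_\xi)$ is uniformly small, then \eqref{tame} holds. So for small $S$, the right side of \eqref{Duh} is a contraction on a small ball for the norm $\sup(|\eta|+|\eta_\xi|)$. Interior $W^{2,p}$ and Schauder estimates, applied on cylinders of a fixed size, show that the fixed point is smooth for $\t>0$. They also bound each derivative of $v$ on $\{\t\ge\t_1\}$, for any tame solution and any $\t_1>0$, in terms of $M$ and $\t_1$.

The same kernel estimate and the singular Gronwall inequality show that two tame solutions on a common interval coincide. By \eqref{Duh}, a tame solution satisfies $|v|\le K\t$ and $|v_\xi|\le K\sqrt\t$.

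Let $\t^*$ be the supremum of those $S\le T$ for which a tame solution exists. Suppose that \eqref{tame} holds on $[0,\t^*)$ with a single $M$. Then $v$ extends to $\t^*$ with bounded derivatives of all orders. If $\t^*<T$, the contraction argument can be restarted in a small $C_b^1$-ball around $\eta(\t^*)$, which is a contradiction. Thus a uniform bound \eqref{tame} yields a tame solution on $[0,T]$.

\medskip
{\bf Step 3. Equivalence with the equilibrium HJB system.}
Let $\phi$ be tame on $[0,S]$. Put $V=\sum_i\l_i\Phi^i$, so that $V_\xi=e^{-\xi}n$, and define
\begin{equation}\label{wealth}
x(\t,\xi)=\int_{-\infty}^\xi n(\t,\xi')\,d\xi',\qquad L=\log x,\qquad R=L_\xi,\qquad C=\sum_iq_i/x.
\end{equation}
Then $x(0,\cdot)=e^\ell$. By \eqref{tame2}, $x\asymp e^\ell$, $R\asymp1$ and $C$ is bounded. Differentiate $\cD V=\sum_i\l_ig_i(q_i,\Phi^i)$ in $\xi$ and use \eqref{gid}. This gives
$$
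n_\t=\Big(an_\xi+(b-2a)n+\sum_iq_i\Big)_\xi-\nu n .
$$
The functions $n,n_\xi,n_\t,q_i$ are $O(e^\ell)$, locally uniformly in $\t>0$. We may therefore integrate from $-\infty$ and obtain
\begin{equation}\label{budget}
\cD x=-2ax_\xi-\nu x+\sum_iq_i,\qquad\cD L=aR^2-2aR-\nu+C.
\end{equation}
Define $\Th^i(T-\t,x(\t,\xi))=\Phi^i(\t,\xi)$, $\bar\pi=(\mu-\nu)R/\si^2$ and $\bar c_i=q_i/x$. By \eqref{budget} and the chain rule, $\cD=-(\pa_t+\cL^{\bar\pi,\bar c})$, so \eqref{HJB} holds. Also $V_x=e^{-\xi}$ and $V_{xx}=-V_x/(xR)$, so \eqref{FOC} holds. The elasticity in (c) is $p_i/R\asymp1$. The growth conditions follow from $|\xi|\le K(1+|L|)$ and the derivative bounds of Step 2. We thus have a regular solution on $[T-S,T]$.

Conversely, take a regular solution and set $\xi=-\log V_x$. By \eqref{FOC}, $x\xi_x\asymp1$, so $\xi(t,\cdot)$ maps $(0,\infty)$ bijectively onto $\R$. Since $V$ is concave and $h$ is differentiable, $\xi$ is continuous up to $t=T$. Define $\phi_i$ by $\Phi^i=\Th^i$. Then $q_i=\bar c_ix$ and $p_i\asymp1$, and $w_i,\d_i$ are as in \eqref{Euler}.

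Write $\cA=\pa_t+\cL^{\bar\pi,\bar c}$, and differentiate $\cA V+\sum_i\l_ig_i=0$ in $x$. The terms containing $(\bar\pi x)_x$ and $(\bar c_ix)_x$ vanish by \eqref{FOC}, and we get \eqref{Euler}. Since $\frac12(\si\bar\pi x\xi_x)^2=a$, it follows that $\cA\xi=b$ and $\cA=-\cD$. So $\phi$ solves \eqref{dual}.

It remains to bound $v$. The product $w_ik_i$ equals $\bar c_i$ times the elasticity in (c), so $b$ is bounded. Hence
$$
(\pa_\t-a\pa_\xi^2)v_i=O(1)+(k_i-k_i^0)/\a_i,
$$
and the last term has the sign of $-v_i$. The function $v_i$ grows at most linearly and vanishes at $\t=0$. For large $\Lambda$, the function $\pm v_i-\Lambda\t-\e(\xi^2+2a\t)$ therefore has no positive maximum. Thus $|v_i|\le\Lambda\t$, and $\phi$ is tame. Finally, $x_\xi=e^\xi V_\xi$ and $x\to0$ as $\xi\to-\infty$, so $x$ is recovered from $\phi$ by \eqref{wealth}. Step 2 now gives the uniqueness in Theorem \ref{thm:WP}.

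\medskip
{\bf Step 4. Upper bound for the utilities.}
Fix $\t_1\in(0,\t^*)$ and let $S\in(\t_1,\t^*)$. {\it From now on, constants may depend on the data and on the solution on $[0,\t_1]$, but not on $S$.} For each fixed $S$, the functions $b,p_i,1/p_i,R$ are bounded on $[0,S]\times\R$. We use bounds of this kind only qualitatively, to pass to limits and to know that suprema are finite.

We shall use the following maximum principle.
\begin{quote}
{\bf (MP)} Let $u:[\t_0,S]\times\R\to[-\infty,\infty)$ be continuous and bounded above. Assume that $u$ is smooth where it is finite and $\t>\t_0$, and that $\sup u>\sup u(\t_0,\cdot)$. Then along some sequence of points, $u\to\sup u$, $u_\xi\to0$ and $\liminf\cD u\ge0$.
\end{quote}
Indeed, one takes maximum points of $u-\e\sqrt{1+\xi^2}$ and lets $\e\to0$.

We claim that
\begin{equation}\label{upper}
\phi_i\le L+K\qquad\hbox{on }[0,S]\times\R.
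\end{equation}
Let $u=\phi_i-L-\Lambda\t$ with $\Lambda>0$. It vanishes at $\t=0$ and is bounded above by \eqref{tame2}. Suppose $\sup u>0$. Along the sequence from (MP), $p_i-R\to0$ and $\phi_i>L$. Since $R=n/x\ge e^{z_i+\phi_i-L}p_i$, we get $\limsup z_i\le0$, and hence $\limsup k_i/\a_i\le1/\a_i$. By \eqref{dual} and \eqref{budget},
$$
\cD u\le-a\g_iR^2+2aR+\nu+\frac{1-\rho_i}{\a_i}-\Lambda+o(1).
$$
This contradicts (MP) if $\Lambda>a/\g_i+\nu+(1-\rho_i)/\a_i$, and \eqref{upper} follows.

\medskip
{\bf Step 5. Two-sided bound for the marginal value.}
In this step we regard $V$ and $\Phi^i$ as functions of $(\t,x)$. Let $A=\sum_i\l_i|\Phi^i|$. Taking $\pi=0$ and $c=\bar c$ in \eqref{max} gives
$$
V_\t\ge\nu xV_x+\sum_i\Big[\Big(\frac1{\a_i}-1\Big)q_iV_x-\frac{(1-\g_i)\rho_i}{\a_i}\l_i\Phi^i\Big].
$$
For $i\in I_+$ the term containing $q_i$ is positive. For $i\in I_-$ we have $0<\psi_i<1$, and \eqref{upper} yields
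$$
q_iV_x=\big(e^{\phi_i}V_x\big)^{1-\psi_i}\big(\l_ie^{(1-\g_i)\phi_i}\big)^{\psi_i}\le K(xV_x+A).
$$
Hence there is $K_0>0$ such that
\begin{equation}\label{char}
\frac{dV}{d\t}\ge-K_0A\qquad\hbox{along each curve }x=x_0e^{K_0\t}.
\end{equation}

The function $V$ takes values in the range of $h$, so $\hat x=h^{-1}(V)$ is well defined. We show that
\begin{equation}\label{Abound}
A\le K\hat xh'(\hat x)=K\sum_i\l_i\hat x^{1-\g_i}.
\end{equation}
If all the $\g_i$ lie on the same side of one, then $A=|h(\hat x)|$ and \eqref{Abound} is clear. Otherwise, put $V^+=\sum_{\g_i<1}\l_i\Phi^i$ and $V^-=V^+-V$. Both are positive, and $V^-$ decreases in $x$. By \eqref{upper}, $V^+\le K$ for $x\le1$. Since $A=2V^+-V$, inequality \eqref{char} gives $dV/d\t\ge K_0V-K$ along the curve ending at $(\t,1)$. So $V(\t,1)\ge-K$, and therefore $V^-\le K$ for $x\ge1$. It follows that
$$
A=|V|+2\min(V^+,V^-)\le|h(\hat x)|+K
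$$
everywhere. In this case $\sum_i\l_i\hat x^{1-\g_i}\ge\min_i\l_i$, so \eqref{Abound} holds again.

By \eqref{char} and \eqref{Abound}, $\frac d{d\t}\log\hat x\ge-K$ along the curves, and $\hat x=x$ at $\t=0$. Together with \eqref{upper}, this gives
\begin{equation}\label{Vbound}
h(x/K_1)\le V(\t,x)\le h(K_1x),\qquad A\le Kxh'(x),
\end{equation}
for some $K_1\ge1$. By concavity of $V$,
$$
\frac{h(2K_1x)-h(K_1x)}{2K_1^2x}\le V_x(\t,x)\le\frac{h(K_1x)-h(x/(2K_1))}{x/2}.
$$
Hence $V_x\asymp h'(x)$, that is,
\begin{equation}\label{xi}
\big|\xi-\min(\ug L,\og L)\big|\le K.
\end{equation}

\medskip
{\bf Step 6. Agents in $I_-$ at large wealth.}
From here on we work on $\Sigma=[\t_1,S]\times\R$. Let $j\in I_-$ and $u=\g_j\phi_j-\ug L-\Lambda\t$. By \eqref{xi}, $u\le K-z_j$. Since $k_j$ is bounded on $\Sigma$ for each fixed $S$, the function $u$ is bounded above, and $u(\t_1,\cdot)\le K$.

Along a sequence as in (MP), $\g_jp_j=\ug R+o(1)$. Therefore
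$$
\g_j(1-\g_j)p_j^2=(1/\g_j-1)\ug^2R^2+o(1)\le\ug(1-\ug)R^2+o(1).
$$
Using $k_j/\a_j<0$ and $C\ge0$, we get
$$
\cD u\le-a\ug^2R^2+2a\ug R+K-\Lambda+o(1)\le a+K-\Lambda+o(1).
$$
This is impossible for large $\Lambda$. Hence $\g_j\phi_j\le\ug L+K$ on $\Sigma$. By \eqref{xi}, $z_j\ge-K$ where $x\ge1$, so
\begin{equation}\label{right}
k_j\le K\qquad\hbox{on }\Sigma\cap\{x\ge1\},\quad j\in I_-.
\end{equation}

\medskip
{\bf Step 7. Agents in $I_+$ at small wealth.}
We next prove
\begin{equation}\label{left}
k_i\le K\qquad\hbox{on }\Sigma\cap\{x\le1\},\quad i\in I_+.
\end{equation}
The comparison function is built from the most risk-averse agents. Let $I^*=\{l:\g_l=\og\}$ and $V^*=\sum_{l\in I^*}\l_l\Phi^l$. Fix $\beta\in(0,1)$ with $\beta>1-\og$. By \eqref{budget},
$$
\cD(x^\beta)=\beta x^\beta\big[a(1-\beta)R^2-2aR-\nu+C\big]\ge-\Lambda x^\beta
$$
for a constant $\Lambda>0$. Define $\chi$ by
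$$
\frac{e^{(1-\og)\chi}}{1-\og}=V^*-e^{\Lambda\t}x^\beta,
$$
with $\chi=-\infty$ if $\og<1$ and the right side is not positive. Where $\chi$ is finite,
\begin{equation}\label{chi}
\cD\chi\le a(1-\og)\chi_\xi^2+\sum_{l\in I^*}\l_le^{(1-\og)(\phi_l-\chi)}\frac{k_l-\rho_l}{\a_l}.
\end{equation}

{\it (a) Size of $\chi$.} There are constants $K_2$ and $0<x_1\le1\le x_2$ such that
\begin{equation}\label{chi2}
\begin{gathered}
\chi\le L+K_2\ \hbox{ everywhere},\qquad \chi\ge L-K_2\ \hbox{ for }x\le x_1,\\
\chi\le\log x_1-K_2-1\ \hbox{ for }x\ge x_2.
\end{gathered}
\end{equation}
The first bound follows from \eqref{upper}. For the other two, suppose first that $\og>1$. Then \eqref{Vbound} gives $|V^*|\le A\le Kx^{1-\og}$ for $x\le1$, which yields the second bound. The third follows from $V^*-e^{\Lambda\t}x^\beta\le-x^\beta$. Now suppose $\og<1$. Then $V\ge x^{1-\og}/K$ by \eqref{Vbound}, while $V-V^*$ and $x^\beta$ are uniformly $o(x^{1-\og})$ as $x\to0$, by \eqref{upper}. This gives the second bound. Also $V^*\le Kx^{1-\og}<x^\beta$ for large $x$, which gives the third.

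{\it (b) The source term is sublinear.} Let $\Sigma'=\Sigma\cap\{x\le x_2\}$ and $B=\max_{i\in I_+}\sup_{\Sigma'}k_i<\infty$. By \eqref{xi}, $\xi=\og L+O(1)$ on $\Sigma'$, so $z_l=\og(L-\phi_l)+O(1)$ there for $l\in I^*$. We claim that for some $\vt\in[0,1)$, depending only on the parameters,
\begin{equation}\label{sub}
e^{(1-\og)(\phi_l-L)}\frac{k_l-\rho_l}{\a_l}\le K(1+B^\vt)\qquad\hbox{on }\Sigma',\quad l\in I^*.
\end{equation}
If $\og>1$, then \eqref{upper} and the bound on $A$ give $|\phi_l-L|\le K$ on $\Sigma'$. So $z_l$ is bounded and \eqref{sub} holds. If $\og<1$, the exponential factor is bounded by \eqref{upper}. This settles the cases $l\in I_-$ and $k_l\le1$. For $l\in I_+$ the factor is also at most
$$
Ke^{-(1/\og-1)z_l}=Kk_l^{-\e_l},\qquad\e_l=\frac{1/\og-1}{\psi_l-1}>0.
$$
So \eqref{sub} holds for any $\vt\in[0,1)$ with $\vt\ge1-\e_l$ for all such $l$.

{\it (c) Comparison.} Fix $i\in I_+$ and let $u=\og\chi-\g_i\phi_i$. In the next two displays, the second argument of a function is wealth. Since $\phi_i$ increases with wealth,
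$$
u(\t,x)\le u(\t,x_1)+\og\big[\chi(\t,x)-\chi(\t,x_1)\big],\qquad x\ge x_1.
$$
Also $u\le z_i+K$ on $\Sigma'$. By \eqref{chi2}, $u$ is therefore bounded above on $\Sigma$, and $u(\t_1,\cdot)\le K$. Moreover, every point with $u>\sup_\Sigma u-\og$ lies in $\Sigma'$ and satisfies $|\chi-L|\le K$. In the other direction, monotonicity of $\phi_i$ and \eqref{chi2} give
\begin{equation}\label{zu}
z_i(\t,x)\le u(\t,x\wedge x_1)+K\le\sup_\Sigma u+K,\qquad x\le x_2.
\end{equation}

Either $\sup_\Sigma u\le K$, or (MP) applies. In the latter case, along the sequence, $\og\chi_\xi=\g_ip_i+o(1)$. The gradient terms in $\cD u$ then satisfy
$$
a\og(1-\og)\chi_\xi^2-a\g_i(1-\g_i)p_i^2=a\Big(\frac1{\og}-\frac1{\g_i}\Big)(\g_ip_i)^2+o(1)\le o(1).
$$
By \eqref{dual}, \eqref{chi} and \eqref{sub}, $\cD u\le K(1+B^\vt)-\g_ik_i/\a_i+o(1)$. Hence $\limsup k_i\le K(1+B^\vt)$. Since $u\le z_i+K$ on $\Sigma'$, we conclude in both cases that
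$$
\exp\big((\psi_i-1)\sup\nolimits_\Sigma u\big)\le K(1+B^\vt).
$$
By \eqref{zu}, $B\le K(1+B^\vt)$. As $\vt<1$, this proves \eqref{left}.

\medskip
{\bf Step 8. Bound for the discount rates.}
Put
$$
\hat k_i=\frac{\g_ik_i}{|\a_i|},\qquad B_\pm=\max_{i\in I_\pm}\sup_\Sigma\hat k_i<\infty,\qquad\kappa=\max_i\Big(1-\frac1{\g_i\psi_i}\Big)^+<1,
$$
with $B_\pm=0$ if $I_\pm$ is empty. Along any sequence on which $\pa_\xi z_i\to0$, we have $p_i\to1/\g_i$, and so
\begin{equation}\label{Dz}
\cD z_i=-b-\g_i\cD\phi_i=\sum_jw_j\Big(1-\frac1{\g_j\psi_j}\Big)\frac{\g_jk_j}{\a_j}-\frac{\g_ik_i}{\a_i}+O(1).
\end{equation}
Recall that the $w_j$ are positive and sum to one.

Let $i\in I_+$. By \eqref{left}, $z_i\le K$ on $\{\t=\t_1\}\cup\{x\le1\}$. If $\sup_\Sigma z_i$ exceeds this bound, the sequence from (MP) eventually lies in $\{x>1\}$. There the terms with $j\in I_-$ in \eqref{Dz} are bounded, by \eqref{right}. Hence $\sup_\Sigma\hat k_i\le K+\kappa B_+$ in either case, and so $B_+\le K$.

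Now let $i\in I_-$ and apply (MP) to $-z_i$. The terms with $j\in I_+$ are bounded everywhere, so $\sup_\Sigma\hat k_i\le K+\kappa B_-$. Thus $B_-\le K$, and
\begin{equation}\label{kb}
k_i\le K,\qquad|b|\le K\qquad\hbox{on }\Sigma,\quad i=1,\dots,N.
\end{equation}

\medskip
{\bf Step 9. Gradient bounds and conclusion.}
By \eqref{kb}, $\cD v_i=a(1-\g_i)p_i^2+O(1)$ on $\Sigma$, and $p_i=\pa_\xi v_i+O(1)$. Applying (MP) to $\pm v_i-\Lambda\t$ gives $|v_i|\le K$. For $U=e^{(1-\g_i)v_i}$ the terms quadratic in $\pa_\xi v_i$ cancel, so
$$
|U_\t-aU_{\xi\xi}|\le K(1+|U_\xi|).
$$
Duhamel's formula and the singular Gronwall inequality give $|U_\xi|\le K$. Hence $p_i\le K$.

For the lower bound, let $\tilde b=b+a(1-\g_i)p_i$, so that $|\tilde b|\le K$. Differentiating \eqref{dual},
$$
\pa_\t p_i-a\pa_\xi^2p_i-\pa_\xi(\tilde bp_i)=\psi_ik_i(1-\g_ip_i)\ge-Kp_i .
$$
For $\t_0\in[\t_1,S)$, let $f$ be the bounded solution of $f_\t=af_{\xi\xi}+(\tilde bf)_\xi$ with $f(\t_0,\cdot)=1$. Then
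$$
f(\t)-1=\int_{\t_0}^\t\pa_\xi G_{\t-s}*(\tilde bf)(s)\,ds .
$$
It follows that $f\ge1/2$ for $\t-\t_0\le\e_0$, where $\e_0>0$ depends only on $a$ and the bound for $|\tilde b|$. Since $\tilde b_\xi$ is bounded on $\Sigma$ for each fixed $S$, the comparison principle applies. It gives
$$
\inf_\xi p_i(\t,\xi)\ge\tfrac12e^{-K\e_0}\inf_\xi p_i(\t_0,\xi),\qquad\t_0\le\t\le(\t_0+\e_0)\wedge S.
$$
After at most $1+T/\e_0$ iterations we obtain $p_i\ge1/K$ on $\Sigma$.

Thus \eqref{tame} holds on $[0,\t^*)$ with a single $M$. Step 2 gives a tame solution on $[0,T]$, and Step 3 turns it into a regular solution. The last assertion of the theorem follows from Theorem \ref{thm:VT}. \qed

\subsection*{Appendix D: Proofs of Propositions \ref{prop:mono} and \ref{prop:limit}}

We keep the notation of Appendix C, with $\phi$ the tame solution on $[0,T]$.

\begin{proof}[Proof of Proposition \ref{prop:mono}]
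Let $\a>0$. Since $\phi_i^0=\phi_j^0$, the function $u=\phi_j-\phi_i$ is bounded and vanishes at $\t=0$. It satisfies
$$
\cD u=a(1-\g)(p_i+p_j)u_\xi+\frac{k_j-k_i}\a-\frac{\rho_j-\rho_i}\a .
$$
Where $u>0$ we have $z_j<z_i$, so the second term is negative. Applying (MP) to $u-\e\t$ and letting $\e\to0$ gives $u\le0$. For $\a<0$ the same argument applies to $-u$. In both cases $\a(\phi_i-\phi_j)\ge0$. It remains to note that
$$
\log\frac{\bar c_i}{\bar c_j}=\frac{1-\a-\g}{1-\a}(\phi_i-\phi_j).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $\xi\to+\infty$ with $\g=\ug$, or let $\xi\to-\infty$ with $\g=\og$. Put $I=\{l:\g_l=\g\}$ and $\l_l'=\l_l/\sum_{m\in I}\l_m$. Then $\ell-\xi/\g$ converges, $\zeta_l\to\log\l'_l$ for $l\in I$, and $\zeta_j\to-\infty$ for $j\notin I$.

For $j\notin I$, both $z_j$ and $\phi_j-\ell$ are bounded above, and $z_j+\g_j(\phi_j-\ell)=\zeta_j$. Hence $e^{z_j+\phi_j-\ell}$ and $q_je^{-\ell}$ tend to zero uniformly in $\t$, and so do $w_j$ and $w_j\d_j$.

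Take any sequence $\xi_m$ tending to the chosen end, and consider the translates $z_l(\t,\xi+\xi_m)$, $l\in I$. By the bounds of Step 2, a subsequence converges locally uniformly on $[0,T]\times\R$, and with all derivatives for $\t>0$. By the previous paragraph, the limit is the $z$-vector of a tame solution for the coalition $I$ with weights $\l'$. For that coalition $w_l$ is proportional to $(\l_l')^{1/\g}e^{(1-1/\g)z_l}p_l$. Its system for $z$ is therefore invariant under translations in $\xi$, and its initial data are constant. By uniqueness, the limit depends neither on $\xi$ nor on the sequence.

Thus, for $l\in I$, $z_l(\t,\xi)$ converges and $p_l\to1/\g$. It follows that $n(\t,\xi)e^{-\xi/\g}$ has a positive finite limit, and \eqref{wealth} gives $R\to1/\g$. Since $\bar\pi=(\mu-\nu)R/\si^2$, the proof is complete.
\end{proof}

\end{document}
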